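\documentclass[final,a4paper]{IEEEtran}
\usepackage{cite,algorithm,algpseudocode}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\kopt}{k_{\mathrm{opt}}}
\DeclareMathOperator{\ld}{ld}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\capa}{cap}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}

\begin{document}
\title{Train Marshalling with Logarithmically Many Extra Tracks: An Algorithm and a Matching Hardness Result}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Train Marshalling Problem (TMP), the railcars of a train are distributed over classification tracks and then pulled out track by track, so that the new train is grouped by destination. The aim is to use the smallest possible number $\kopt$ of tracks. The problem is NP-hard, and the best polynomial-time guarantee in its literature has been $2\kopt$ since 2000. In this paper, we determine its additive approximability up to a constant factor. We give a deterministic polynomial-time algorithm that uses at most $\kopt+4\log_2\kopt$ tracks on every instance. We also prove that, for some constant $c>0$, no polynomial-time algorithm always uses at most $\kopt+c\log_2\kopt$ tracks, unless $\mathrm{P}=\mathrm{NP}$. This holds even if each destination has at most three railcars. With at most two railcars per destination, $\kopt+2$ tracks can be achieved in polynomial time.
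\end{abstract}

\section{Introduction}
A shunting yard takes inbound trains apart and builds outbound trains from their railcars~\cite{ejor}. In train marshalling, each railcar of the inbound train is rolled, in order of arrival, onto one of several classification tracks. The contents of the tracks are then coupled one after another. The railcars with a common destination form a \textit{block}, and every block must be contiguous in the outbound train. Since tracks are scarce, the Train Marshalling Problem (TMP) asks for a plan with the minimum number $\kopt$ of tracks. We write $n$ for the number of railcars and $t$ for the number of destinations.

The problem goes back to Zhu and Zhu~\cite{sinica}, and Dahlhaus et al.~\cite{dahlhaus} proved it NP-hard. Several exact algorithms are known. Brueggeman et al.~\cite{fpt} decide whether $k$ tracks suffice in time $2^{O(k)}\mathrm{poly}(n)$. Rinaldi and Rizzi~\cite{rinaldi} do so in time $O(nkt^22^t)$ and polynomial space. The starting point of the present work is the dynamic program of Falsafain and Tamannaei~\cite{source}, which constructs an optimal plan in time $O(nt2^t)$. All these bounds are exponential, which raises the question of how many tracks must be given up for a polynomial running time.

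A $2$-approximation algorithm was given in~\cite{dahl2}. Lower bounds on $\kopt$ and a $2$-competitive online algorithm appear in~\cite{beygang}, and a further heuristic appears in~\cite{doerp}. More can be obtained from outside the railway literature. By Lemma~\ref{circle} below, the TMP is within an additive constant of a special case of embedding a hypergraph in a cycle with minimum congestion~\cite{ganley,gonzalez}. Deng and Li~\cite{dengli} gave a polynomial-time approximation scheme for that problem. Combined with~\cite{fpt}, it yields an error of at most $\varepsilon\kopt$ for each fixed $\varepsilon>0$, so we do not claim the mere existence of an approximation scheme as new. We know of no earlier algorithm for either problem with logarithmic error, and of no result that excludes an error of two tracks.

In this paper, we show that the best error attainable in polynomial time is of order $\log\kopt$, assuming $\mathrm{P}\ne\mathrm{NP}$.
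\begin{itemize}
\item A deterministic polynomial-time algorithm finds a plan with at most $\kopt+4\log_2\kopt$ tracks (Theorem~\ref{upper}). The error does not depend on $n$ or $t$.
\item For some constant $c>0$, it is NP-hard to approximate $\kopt$ within an additive error of $c\log_2n$, and hence within $c\log_2\kopt$. This is so even if every block has at most three railcars (Theorem~\ref{lower}).
\end{itemize}
The block size three is best possible: for blocks of at most two railcars, a theorem on ring loading~\cite{ssw} gives an error of at most two (Proposition~\ref{two}).

The algorithm repeatedly groups the constraints of a linear program and passes to a basic solution. This idea is due to Karmarkar and Karp~\cite{kk} for bin packing, and Bohus~\cite{bohus} used a similar one for the discrepancy of permutations. The hardness proof contains a binary tree in which some leaf is always overloaded, a device familiar from discrepancy theory~\cite{matousek}. Trees whose paths are divided by a majority rule also occur in the recent additive hardness results for bin packing~\cite{openai,doron}. Our reduction does not use those results, and it does not need the PCP theorem.

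The rest of the paper is arranged as follows. Section~II states the problem and relates it to the selection of arcs on a circle. Section~III presents the algorithm, and Section~IV proves the hardness result. Section~V concludes.

\section{Notations and Problem Statement}
We write $[n]=\{1,\ldots,n\}$ and number the railcars in their inbound order. An instance is a triple $(n,t,\mathcal B)$, where $\mathcal B$ is a partition of $[n]$ into $t$ blocks. Each block is written as an increasing sequence. The symbol $+_n$ denotes addition modulo $n$ with values in $[n]$.

We use Knuth's reformulation of the TMP, as in~\cite{dahlhaus,source}. Let $A(n)$ be the concatenation of infinitely many copies of $\langle1,\ldots,n\rangle$, called \textit{segments}. Sending railcar $i$ to track $\kappa$ is represented by placing it at entry $i$ of the $\kappa$th segment. A placement of all railcars is a \textit{solution} if the intervals of $A(n)$ spanned by the blocks are pairwise disjoint. Then $\kopt$ is the least $k$ such that some solution lies in the first $k$ segments.

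Now arrange the positions $1,\ldots,n$ on a circle. For a railcar $i$ of a block $B$, the \textit{arc} $a_i$ starts at $i$ and runs forward until it has met all of $B$. Thus, for $B=\langle i_1,\ldots,i_\ell\rangle$,
\begin{align*}
a_{i_1}&=\{i_1,i_1+1,\ldots,i_\ell\},\\
a_{i_j}&=\{i_j,\ldots,n\}\cup\{1,\ldots,i_{j-1}\}\quad(2\le j\le\ell).
\end{align*}
We call $a_{i_1}$ the \textit{straight} arc of $B$. Every other arc contains position $n$. A \textit{selection} consists of one arc for each block. Its \textit{load} is the largest number of selected arcs that contain a common position.

The proof of the next lemma is a standard Euler tour argument, in the spirit of~\cite{gg}.

\begin{lemma}\label{circle}
There is a selection of load at most $\kopt$. Conversely, a selection of load $L$ can be turned in polynomial time into a solution with at most $L+1$ tracks, and with at most $L$ tracks if all its arcs are straight.
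\end{lemma}
\begin{proof}
Take an optimal solution. For each block, select $a_i$, where $i$ is the railcar of the block that is placed first. The interval spanned by the block contains a copy of every position of $a_i$. These intervals are disjoint, and each position has $\kopt$ copies in the first $\kopt$ segments. Hence the load is at most $\kopt$.

Given a selection of load $L$, add one-position dummy arcs until every position lies in exactly $L+1$ arcs. Regard an arc with first position $i$ and last position $j$ as a directed edge from $i$ to $j+_n1$. Since the coverage is constant, as many arcs end at $p$ as start at $p+_n1$. So every vertex has equal indegree and outdegree. Every position has a dummy arc, so the digraph is connected. Follow an Euler tour from vertex $1$, and lay the arcs end to end in $A(n)$ in this order. They fill exactly $L+1$ segments, and each block can be placed inside its own arc.

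Straight arcs are intervals of $[n]$. If their load is $L$, greedy coloring divides them into $L$ families of disjoint intervals, one for each track.
\end{proof}

\begin{example}
The instance with blocks $\langle1,4,10\rangle$, $\langle5,12,14\rangle$, $\langle11,13,17\rangle$, $\langle2,3,8,9\rangle$ and $\langle6,7,15,16\rangle$ is solved with three tracks in~\cite{source}. That solution corresponds to the selection $a_2,a_{11},a_1,a_{12},a_6$, of load $3$. The straight arcs have load $4$.

The extra track in Lemma~\ref{circle} can be necessary. For the blocks $\langle1,3\rangle$ and $\langle2\rangle$, the selection $a_3,a_2$ has load $1$, whereas $\kopt=2$.
\end{example}

We will also use the \textit{edges} of the circle, which join consecutive positions. An arc \textit{traverses} the edges on its way from its first position to its last. If an arc contains $p$ and does not belong to the block of $p$, it traverses both edges at $p$. Therefore, the number of selected arcs containing a position exceeds the number traversing either adjacent edge by $0$ or $1$.

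\section{A Linear Programming Approach to the Train Marshalling Problem}
Let $\chi_i:[n]\to\{0,1\}$ be the indicator function of $a_i$. A \textit{fractional selection} is a vector $x\in\mathbb R_{\ge0}^n$ with $\sum_{i\in B}x_i=1$ for every block $B$. Put
\[
\ld_x(p)=\sum_{i}x_i\chi_i(p),\qquad L(x)=\max_p\ld_x(p).
\]
The minimum $\lambda$ of $L(x)$ is computable by linear programming. By Lemma~\ref{circle},
\begin{equation}\label{lpbound}
\Lambda:=\lceil\lambda\rceil\le\kopt.
\end{equation}
A block is \textit{split} in $x$ if at least two of its variables are positive. For a function $\psi$ on $[n]$, let
\[
\var(\psi)=\sum_{p=1}^{n-1}|\psi(p+1)-\psi(p)|.
\]
Note that $\var(\chi_i)\le2$.

The following lemma reduces the number of split blocks at a constant cost in load. It compares each arc with a reference function of its block. The freedom to choose these functions is what will make the error independent of $t$.

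\begin{lemma}\label{round}
Let $x$ be a fractional selection. For each block $B$, let $\phi_B:[n]\to\{0,1\}$ be given, and put $\psi_i=\chi_i-\phi_B$ for $i\in B$. Let $r$ be a positive integer with
\begin{equation}\label{budget}
\sum_i x_i\var(\psi_i)\le4r.
\end{equation}
Then one can compute in polynomial time a fractional selection $y$ with $L(y)\le L(x)+4$ and at most $r-1$ split blocks.
\end{lemma}
\begin{proof}
For $p\in[n-1]$, give the edge from $p$ to $p+1$ the weight $\sum_ix_i|\psi_i(p+1)-\psi_i(p)|$. Scan these edges in order, adding up their weights. Whenever the sum exceeds $4$, cut the current edge and reset the sum to zero. By~(\ref{budget}), fewer than $r$ edges are cut. This divides $[n]$ into at most $r$ intervals, called \textit{windows}. The edges inside each window have total weight at most $4$.

Let $f=\sum_B\phi_B$. For a window $J$, define
\[
F_J(y)=\max_{p\in J}f(p)+\sum_iy_i\max_{p\in J}\psi_i(p).
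\]
Every fractional selection $y$ satisfies $\ld_y=f+\sum_iy_i\psi_i$. Hence $L(y)\le\max_JF_J(y)$. If $p^*$ maximizes $f$ on $J$, then
\[
F_J(x)-\ld_x(p^*)=\sum_ix_i\Bigl(\max_{p\in J}\psi_i(p)-\psi_i(p^*)\Bigr)\le4,
\]
because the sum is at most the weight inside $J$.

Now minimize $z$ over nonnegative variables $y_i$, $s_J$ and $z$, subject to
\[
\sum_{i\in B}y_i=1\ \text{ for all }B,\qquad F_J(y)+s_J=z\ \text{ for all }J.
\]
Taking $y=x$ shows that the optimum is at most $L(x)+4$. Compute an optimal basic solution. It has $L(y)\le z\le L(x)+4$, and at most $t+r$ of its variables are positive. One of them is $z$, since $L(y)>0$. Every block has a positive variable, so at most $r-1$ blocks have more than one.
\end{proof}

We denote the output of Lemma~\ref{round} by $\textsc{Round}(x,\phi,r)$. The complete procedure is given in Algorithm~\ref{alg}.

\begin{algorithm}[htb]
\caption{An iterative rounding algorithm for the TMP.}\label{alg}
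\begin{algorithmic}[1]
\Statex \textbf{Input:} An instance $(n,t,\mathcal B)$;
\Statex \textbf{Output:} A solution of the instance;
\Procedure{LP-TMP}{$n,t,\mathcal B$}
\State Build a solution $P_0$ from the straight arcs;
\State Compute $x$ with $L(x)=\lambda$, and let $\Lambda=\lceil\lambda\rceil$;
\State \textbf{if} $\Lambda\le3$ \textbf{then return} $P_0$;
\State Let each $\phi_B$ indicate the straight arc of $B$;
\State $x=\textsc{Round}(x,\phi,\Lambda)$;
\For{$j=2$ \textbf{to} $\lfloor\log_2\Lambda\rfloor-1$}
\State Let $m$ be the number of split blocks;
\State \textbf{if} $m=0$ \textbf{then} leave the loop;
\State $\phi_B=0$ for each split block $B$;
\State $\phi_B=\chi_i$ whenever $i\in B$ and $x_i=1$;
\State $x=\textsc{Round}(x,\phi,\lceil m/2\rceil)$;
\EndFor
\State For each block, select an arc $a_i$ with $x_i>0$;
\State Build a solution $P_1$ from this selection;
\State \textbf{return} the better of $P_0$ and $P_1$;
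\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
The procedure \textsc{LP-TMP} runs in deterministic polynomial time and uses at most $\kopt+4\log_2\kopt$ tracks. It always uses at most $2\lambda$ tracks, and at most $\lambda+4\log_2\Lambda$ tracks when $\Lambda\ge4$.
\end{theorem}
\begin{proof}
The procedure solves $O(\log n)$ linear programs. Each has $O(n)$ variables and constraints, and integer coefficients of absolute value at most $n$. The running time is therefore polynomial.

If the straight arc of a block contains $p$, then every arc of that block contains $p$ or $n$. For the optimal $x$, at most $\ld_x(p)+\ld_x(n)\le2\lambda$ straight arcs thus contain $p$. So $P_0$ uses at most $2\lambda$ tracks. If $\kopt=1$, the straight arcs are disjoint and $P_0$ is optimal. If $\kopt\ge2$ and $\Lambda\le3$, then $2\lambda\le\kopt+3$, which is within the claimed bound.

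Let $\Lambda\ge4$. In the first call to \textsc{Round}, straight arcs have $\psi_i=0$. The other arcs have $\var(\psi_i)\le4$, and their variables sum to at most $\ld_x(n)\le\Lambda$. Hence (\ref{budget}) holds. After this call, the number $m$ of split blocks satisfies $m+1\le\Lambda$.

In a later call, only split blocks contribute to the left side of~(\ref{budget}), each at most $2$. So (\ref{budget}) holds with $r=\lceil m/2\rceil$, and the new number $m'$ of split blocks satisfies
\[
m'+1\le\lceil m/2\rceil\le(m+1)/2.
\]
Write $\log_2\Lambda=q+\theta$, with $q$ an integer and $0\le\theta<1$. There are at most $q-1$ calls in all. At the end, either $m=0$ or $m+1\le\Lambda/2^{q-2}$. In both cases,
\[
m+1\le4\cdot2^\theta\le4+4\theta.
\]
Selecting one arc for each split block raises the load by at most $m$. By Lemma~\ref{circle}, the number of tracks in $P_1$ is at most
\[
\lambda+4(q-1)+m+1\le\lambda+4\log_2\Lambda.
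\]
The theorem now follows from~(\ref{lpbound}).
\end{proof}

Combining Theorem~\ref{upper} with the exact method of~\cite{fpt} gives an approximation scheme whose exponent of $n$ does not depend on the accuracy.

\begin{corollary}
For $0<\varepsilon\le1/2$, a solution with at most $(1+\varepsilon)\kopt$ tracks can be found in time $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}\mathrm{poly}(n)$.
\end{corollary}
\begin{proof}
If $\Lambda\ge4$ and $4\log_2\Lambda\le\varepsilon\Lambda$, apply Theorem~\ref{upper}. Otherwise $\kopt\le2\Lambda=O(\varepsilon^{-1}\log\varepsilon^{-1})$, and the $2^{O(k)}\mathrm{poly}(n)$-time decision algorithm of~\cite{fpt} finds $\kopt$.

To obtain a solution, we place the blocks one by one, each as early as possible, as in~\cite{source}. To choose the next block, it suffices to test whether the remaining blocks fit into $k$ segments without using the entries before a given entry $i$ of the first segment. Insert railcars $z_1,\ldots,z_i$ of a new block $Z$, with $z_j$ immediately before position $j$. We claim that the test succeeds exactly when the enlarged train can be marshalled on $k$ tracks.

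If the test succeeds, put $Z$ first. Conversely, take a solution of the enlarged train. If $Z$ lies on one track, it begins that track, and we rotate the order of the tracks to make it first. Otherwise, delete $Z$. If no track is then empty, $Z$ ended one track and began the next. Let $z_j$ have been its first railcar on the former track. The remaining railcars of that track are at most $j-1$, and those of the latter are at least $j-1$, so the two tracks can be merged. Either way, a track is saved, and the first segment can be left empty.
\end{proof}

We close this section with blocks of size at most two. Schrijver, Seymour and Winkler~\cite{ssw} proved the following. Suppose that unit demands between pairs of vertices of a cycle are each divided between their two possible paths. Then one can choose a single path for each demand, in polynomial time, so that the load of every edge grows by at most $3/2$.

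\begin{proposition}\label{two}
If every block has at most two railcars, a solution with at most $\kopt+2$ tracks can be found in polynomial time.
\end{proposition}
\begin{proof}
We may assume $n\ge3$. The arcs of a two-railcar block are the two paths between its railcars. Let $i\in B$. Then $\chi_i(p)$ equals half the number of edges at $p$ traversed by $a_i$, plus $1/|B|$ if $p\in B$. So $\ld_x(p)$ is the average load of the two edges at $p$, plus a term that does not depend on $x$. Applying the cited result to an optimal $x$ gives a selection of load at most $\lfloor\lambda+3/2\rfloor\le\kopt+1$. Now use Lemma~\ref{circle}.
\end{proof}

\section{A Matching Hardness Result}
The reduction passes through an auxiliary problem. A \textit{hinged system} has rows $1,\ldots,R$, arranged from left to right, with nonnegative integer capacities $\capa(p)$. \textit{Boundary} $b$ lies between rows $b-1$ and $b$, for $1\le b\le R+1$. The system also has \textit{jobs}, each given by three boundaries $u<v<w$. A job has two options: it loads either the rows $u,\ldots,v-1$ or the rows $v,\ldots,w-1$, each by one unit. We call $v$ its \textit{hinge}, and we require that at most two jobs have the same hinge.

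A \textit{choice} picks one option for each job. Its \textit{excess} is the maximum, over all rows, of load minus capacity. The \textit{size} of the system is the sum of the number of rows, the number of jobs and all capacities.

We first show that trains can simulate hinged systems. The train consists of two halves, and a row is represented by the sum of the loads at two opposite points of the circle. Additional blocks keep these two loads nearly equal; their arcs are chosen by the greedy sign rule of~\cite{ssw}.

\begin{lemma}\label{fold}
From a hinged system with at least one job, one can construct, in time polynomial in its size, a TMP instance $(n,t,\mathcal B)$ with blocks of size two or three such that:
\begin{itemize}
\item[(a)] if some choice has excess at most $0$, then $\kopt\le t/2+4$;
\item[(b)] if $\kopt\le t/2+D$, then some choice has excess at most $4D$.
\end{itemize}
Moreover, $n$ is at most nine times the size of the system.
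\end{lemma}
\begin{proof}
We create \textit{main} railcars, each assigned to a boundary and to one half of the train.
\begin{itemize}
\item A job $(u,v,w)$ gives a block with an \textit{opening} railcar at $u$ in the second half, a \textit{hinge} railcar at $v$ in the first half, and a \textit{closing} railcar at $w$ in the second half.
\item A row $p$ gives $\capa(p)$ \textit{capacity blocks}. Each has a closing railcar at $p$ in the first half and an opening railcar at $p+1$ in the second half.
\end{itemize}
Sort all main railcars by boundary. Within one boundary, put the closing railcars first, then the hinge railcars, and then the opening railcars. Give them ranks $1,\ldots,N$ in this order. For each rank $s$, create a \textit{balancing block} with one railcar in each half.

Each half of the train now lists, for $s=1,\ldots,N$, the main railcar of rank $s$ if it belongs to that half, followed by a railcar of balancing block $s$. Thus $n=3N$.

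In each half, let \textit{cut} $s$ be the edge following the balancing railcar $s$, and let cut $0$ be the edge preceding the half. For a selection, let $E_s$ and $E'_s$ be the numbers of arcs traversing cut $s$ in the first and the second half. Then
\begin{equation}\label{ends}
E_N=E'_0,\qquad E'_N=E_0.
\end{equation}
Every position is adjacent to a cut. Hence the load of the selection is at least the largest of the numbers $E_s,E'_s$, and exceeds it by at most one.

Let $I_{a,b}(s)$ be $1$ for $a\le s<b$, and $0$ otherwise. The contributions of the arcs to $E_s+E'_s$ are as follows.
\begin{itemize}
\item For a job with ranks $a<b<e$, the arcs starting at its opening, hinge and closing railcars contribute $1+I_{a,b}$, $1+I_{b,e}$ and $2-I_{a,e}$, respectively. The first two represent the options of the job. We call the third \textit{bad}.
\item For a capacity block with ranks $a<b$, the two arcs contribute $1-I_{a,b}$ and $1+I_{a,b}$.
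\item Both arcs of a balancing block contribute $1$.
\end{itemize}
For $0\le p\le R+1$, let $s(p)$ be the number of main railcars at boundaries up to $p$. If ranks $a$ and $b$ belong to boundaries $u$ and $v$, then $I_{a,b}(s(p))=1$ exactly when $u\le p<v$.

To prove (a), select the arcs representing the given choice, and the arc contributing $1-I_{a,b}$ for each capacity block. At $s=s(p)$, the sum $E_s+E'_s$ equals $t$ plus the load of row $p$ minus its capacity, so it is at most $t$. At $s=0$ and $s=N$, it equals $t$. As $s$ passes through the ranks of one boundary, the sum first does not increase, then makes at most two steps of size one, and then does not decrease. Consequently,
\begin{equation}\label{sum}
E_s+E'_s\le t+1\quad\text{for all }s.
\end{equation}
Put $\Delta_s=E_s-E'_s$. The difference $\Delta_s-\Delta_{s-1}$ is the sum of two terms. The main railcar of rank $s$ gives a term in $\{-1,0,1\}$. Balancing block $s$ gives $+2$ or $-2$, according to its arc. We can therefore choose the balancing arcs in order so that $|\Delta_s-\Delta_0|\le2$ for all $s$. By~(\ref{ends}), $\Delta_N=-\Delta_0$. It follows that $|\Delta_0|\le1$ and $|\Delta_s|\le3$. With~(\ref{sum}), this gives $E_s,E'_s\le t/2+2$. The load is at most $t/2+3$, and Lemma~\ref{circle} gives (a).

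To prove (b), take a selection of load at most $t/2+D$. Then $E_s+E'_s\le t+2D$ for all $s$. At $s=0$, bad arcs contribute $2$ and all other arcs contribute $1$. So at most $2D$ arcs are bad. Give the jobs with bad arcs arbitrary options, and the other jobs the options represented by their arcs. Let $\mu(p)$ be the resulting load of row $p$. A bad arc contributes at least $1$ everywhere, so at $s=s(p)$ we get
\[
t+2D\ge E_s+E'_s\ge t+\mu(p)-\capa(p)-2D.
\]
The excess is thus at most $4D$.
\end{proof}

\begin{example}\label{tree}
Let the rows be the words in $\{0,1\}^{2h}$ in lexicographic order; we call them \textit{leaves}. For each word $y$ of length less than $2h$, create a \textit{tree job}. It loads either all leaves with prefix $y0$ (option $0$) or all leaves with prefix $y1$ (option $1$). These jobs have distinct hinges.

Under any choice, following the chosen options from the empty word leads to a leaf of load $2h$. Call a leaf \textit{positive} if it has at most $h$ ones, and \textit{negative} otherwise. If all jobs take option $1$, every positive leaf has load at most $h$. If all take option $0$, the same holds for every negative leaf. Thus either class of leaves can be kept lightly loaded, but never both.
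\end{example}

We use one such tree for each Boolean variable. A formula in conjunctive normal form is called \textit{monotone} here if each clause has at most three literals, either all positive or all negative. Satisfiability of monotone formulas is NP-complete~\cite[Problem LO2]{gj}.

\begin{lemma}\label{logic}
Let $\Phi$ be a monotone formula with $Q$ occurrences of literals, and let $d$ be a positive integer. One can construct a hinged system, with size and construction time polynomial in $Q$ and $2^d$, such that:
\begin{itemize}
\item[(a)] if $\Phi$ is satisfiable, some choice has excess at most $0$;
\item[(b)] if some choice has excess at most $d$, then $\Phi$ is satisfiable.
\end{itemize}
\end{lemma}
\begin{proof}
Put $h=30d$ and $K=12Q$.

\textit{The zones.} We start with five zones of rows, in the left-to-right order
\[
\mathsf C^-,\quad\mathsf M^-,\quad\mathsf T,\quad\mathsf M^+,\quad\mathsf C^+.
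\]
Each row receives a \textit{base capacity}. Below, $\sigma$ is one of the two signs.
\begin{itemize}
\item The zone $\mathsf T$ contains, for each variable in turn, the leaves and tree jobs of Example~\ref{tree}. The leaves have base capacity $2h$.
\item The zone $\mathsf M^\sigma$ contains a group of rows for each literal of sign $\sigma$, in the same order of variables as in $\mathsf T$. The group begins with one \textit{relay row} for each leaf of sign $\sigma$ of the variable, in the same order as these leaves. Next come $h+1$ spacer rows. Last come $K$ consecutive \textit{output rows} for each occurrence of the literal. All these rows have base capacity $h$. At each of the $h$ boundaries between the spacer rows we hinge a \textit{switch job}, whose options extend to the two ends of the group.
\item The zone $\mathsf C^\sigma$ has one row for each clause $C$ of sign $\sigma$, with base capacity $(|C|-1)Kh$.
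\end{itemize}

\textit{The buses.} We need to move load between distant rows, although the two options of a job are adjacent. This is done by a \textit{bus} between two neighboring zones. The zone nearer the center is the \textit{inner} zone, and \textit{outward} means the direction from it to the other, \textit{outer}, zone.

A bus has \textit{links} $(p_1,q_1),\ldots,(p_m,q_m)$. The $p_j$ are distinct rows of the inner zone, listed in outward order, and the $q_j$ are rows of the outer zone. Between the two zones, insert $mh+1$ new rows of base capacity $0$. Assign the $mh$ boundaries between them to the links, $h$ at a time, in outward order. For $0\le j\le m$, let $g_j$ be the new row reached after crossing $jh$ of these boundaries.

At each boundary assigned to link $j$, hinge two jobs. The options of the \textit{long} job extend to $p_j$ and to $q_j$, inclusive. Those of the \textit{short} job stop one row before $p_j$ and one row before $q_j$. In addition, link $j$ raises by $h$ the capacity of every row strictly between $p_j$ and $q_j$.

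We install two buses for each sign $\sigma$. The \textit{leaf bus} links each leaf of sign $\sigma$ to its relay row in $\mathsf M^\sigma$. In this bus, the $q_j$ are also distinct and in outward order. The \textit{clause bus} links each output row in $\mathsf M^\sigma$ to the row of its clause. This completes the construction. At most two jobs share a hinge, and the size is polynomial in $Q$ and $2^{2h}$, as required.

The \textit{net load} of a link on a row is the load of its jobs there, minus the capacity that it added. From now on, we compare net loads, together with the loads of tree and switch jobs, with base capacities.

\textit{Proof of (a).} Suppose that all long jobs of link $j$ go inward and all its short jobs go outward. Then its net load is $h$ on $p_j$ and zero elsewhere, and we say that the link \textit{points inward}. With the opposite options, its net load is $h$ on $q_j$ and zero elsewhere, and it \textit{points outward}.

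Fix a satisfying assignment. For each variable, set the tree jobs so that the leaves with the sign of its true literal have load at most $h$. For a true literal, let its links in both buses point inward, and let its switch jobs load the relay rows. For a false literal, let its links point outward, and let its switch jobs load the output rows. Each leaf now carries at most $2h$, and each row of $\mathsf M^\pm$ at most $h$. The inserted rows carry $0$. A clause row carries $Kh$ for each false literal, hence at most $(|C|-1)Kh$. This proves (a).

\textit{Bounds for a bus.} For the rest of the proof, fix a choice of excess at most $d$. Consider any bus. Let $\alpha_j$ be the number of long jobs of link $j$ that go inward. Let $h+\delta_j$ be the number of all its jobs that go inward. Put $S_j=\delta_1+\cdots+\delta_j$, with $S_0=0$. In outward order, the net load of link $j$ is
\[
\begin{array}{cl}
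\alpha_j&\text{on }p_j,\\
\delta_j&\text{after }p_j\text{, up to and including }g_{j-1},\\
-\delta_j&\text{from }g_j\text{ up to but excluding }q_j,\\
h-\alpha_j&\text{on }q_j.
\end{array}
\]
It is zero before $p_j$ and after $q_j$.

Only this bus loads $g_j$, so $S_m-2S_j\le d$ for $0\le j\le m$. The cases $j=0$ and $j=m$ give $|S_m|\le d$. Therefore
\begin{equation}\label{prefix}
S_j\ge-d,\qquad S_j-S_m\ge-d\qquad(0\le j\le m).
\end{equation}
On $p_j$, the net load of the bus is $\alpha_j+S_{j-1}$. On any other row of the inner zone, it is some $S_i$. On a row $q$ of the outer zone, it is
\begin{equation}\label{outer}
\sum_{j:\,q_j=q}(h-\alpha_j)-\sum_{j:\,q_j\text{ after }q}\delta_j.
\end{equation}
For a leaf bus, the last sum has the form $S_m-S_i$. Hence (\ref{prefix}) gives two facts.
\begin{itemize}
\item[(i)] Every bus has net load at least $-d$ on each row of its inner zone, and at least $\alpha_j-d$ on $p_j$.
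\item[(ii)] A leaf bus has net load at least $-d$ on each row of its outer zone, and at least $h-\alpha_j-d$ on $q_j$.
\end{itemize}
For a clause bus, apply (ii) to the output row $p_j$. This gives $\alpha_j+S_{j-1}-d\le h+d$, so $S_{j-1}\le h+2d$. Together with (\ref{prefix}) and $S_m\le d$, this places every $S_j$ in $[-d,h+2d]$. The $K$ links of one occurrence are consecutive, so their $\delta_j$ sum to at most $h+3d$. The last sum in~(\ref{outer}) consists of at most $Q$ such groups. We obtain a third fact.
\begin{itemize}
\item[(iii)] The net load on a clause row $q$ is at least
\[
\sum_{j:\,q_j=q}(h-\alpha_j)-Q(h+3d).
\]
\end{itemize}

\textit{Proof of (b).} For each variable, take the leaf on which its tree jobs put load $2h$. Set the variable so that its literal with the sign of this leaf is false. We follow the load from this leaf to the clauses.

Let $\alpha$ be the number of inward long jobs in the link of the leaf. Applying (i) to both leaf buses gives
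\[
2h+(\alpha-d)-d\le2h+d,
\]
so $\alpha\le3d$. Let $\beta$ be the number of switch jobs of the false literal that load its relay rows. At the relay row of the leaf, (ii) and (i) give
\[
\beta+(h-\alpha-d)-d\le h+d,
\]
so $\beta\le6d$. Finally, take any output row of this literal, and let $\alpha'$ be the number of inward long jobs in its link. By (ii) and (i),
\[
(h-\beta)-d+(\alpha'-d)\le h+d,
\]
so $\alpha'\le9d$.

Suppose that all literals of a clause $C$ are false. By (iii) and $|C|\le3$, its row exceeds its capacity by at least
\begin{multline*}
|C|K(h-9d)-Q(h+3d)-(|C|-1)Kh\\
\ge K(h-27d)-33Qd=3Qd>d.
\end{multline*}
This is a contradiction. Hence the assignment satisfies $\Phi$.
\end{proof}

\begin{theorem}\label{lower}
There is a constant $c>0$ with the following property. For TMP instances whose blocks have at most three railcars, it is NP-hard to distinguish
\[
\kopt\le\frac t2+4\qquad\text{from}\qquad\kopt>\frac t2+4+c\log_2n.
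\]
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm therefore uses at most $\kopt+c\log_2\kopt$ tracks on all such instances.
\end{theorem}
\begin{proof}
Let $\Phi$ be a monotone formula with $Q\ge2$ occurrences of literals. Apply Lemma~\ref{logic} with $d=16+4\lceil\log_2Q\rceil$, and then Lemma~\ref{fold}. The construction takes polynomial time, and $n\le Q^\gamma$ for an absolute constant $\gamma$.

If $\Phi$ is satisfiable, then $\kopt\le t/2+4$. Otherwise, every choice has excess greater than $d$, and Lemma~\ref{fold}(b) gives
\[
\kopt>\frac t2+\frac d4\ge\frac t2+4+\frac1\gamma\log_2n.
\]
Take $c=1/\gamma$. The last assertion follows because $\kopt\le n$.
\end{proof}

We end this section with a remark on the embedding problem of~\cite{ganley,gonzalez,dengli}. There, each hyperedge must be assigned a path on a cycle that contains its vertices. The \textit{congestion}, which is the largest number of paths on one edge, is to be minimized. Let the edges of the cycle play the role of positions. Each path then has variation at most two, and all minimal paths of a hyperedge except one contain the edge from $n$ to $1$. The rounding of Section~III uses only these properties. It gives congestion at most $C^*+4\log_2C^*+1$ whenever the optimum $C^*$ is positive. For the blocks of a TMP instance, $C^*\le\kopt\le C^*+2$ by Section~II. Increasing $d$ by $8$ in the last proof therefore shows that, unless $\mathrm P=\mathrm{NP}$, logarithmic error is unavoidable for this problem too, even for disjoint hyperedges of size at most three.

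\section{Conclusions}
Every train can be marshalled in polynomial time with at most $4\log_2\kopt$ tracks beyond the optimum. Unless $\mathrm P=\mathrm{NP}$, an error of this order cannot be avoided, even with at most three railcars per destination. The algorithm also computes the lower bound $\Lambda$, which certifies the quality of its plan on each instance.

These are worst-case results, and we have not evaluated the algorithm experimentally. Its guarantee improves on $2\kopt$ only when $\kopt>16$, so it complements the exact methods of~\cite{fpt,rinaldi,source}, which are efficient when there are few tracks or few destinations. The constant $c$ given by our reduction is small, and the best coefficient of the logarithm remains open.

\end{document}
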